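# Optimal Preconditioning of Newton Systems in Inexact Infeasible Quantum Interior Point Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cost of a Quantum Interior Point Method (QIPM) grows with the condition number of its Newton systems. Wu, Yang and Terlaky used an estimate of the optimal partition to lower this condition number from $O(1/\mu^2)$ to $O(1/\mu)$, where $\mu$ is the normalized duality gap. We ask how far preconditioning can go, and answer this for every constraint matrix and every iterate. An explicit quantity $\Psi$ is, within a factor of 6, the least effective condition number of any reformulation of the Newton system. A diagonal scaling with a single threshold attains it. The local quantum query complexity of inverting the system to accuracy $\zeta$ is $\Theta(\Psi\log(1/\zeta))$. In the usual infeasible neighborhood, $\Psi=\Theta(1/\mu)$ if neither the primal nor the dual optimal solution is unique, and $\Psi=\Theta(1)$ otherwise. In the first case, bounded conditioning requires residuals of order at least $\sqrt\mu$, and such residuals suffice. This leads to an inexact infeasible QIPM whose condition numbers depend only polylogarithmically on the accuracy.

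## 1 Introduction

Interior Point Methods (IPMs) solve Linear Optimization (LO) problems in polynomially many iterations by following the central path [1]. Each iteration solves a Newton system. The coefficient matrices differ only in a positive diagonal matrix, whose entries spread apart as the normalized duality gap $\mu$ tends to zero.

QIPMs solve these systems with Quantum Linear System Algorithms (QLSAs) and read the solutions with Quantum Tomography Algorithms (QTAs) [2, 3]. The cost of a QLSA is at least linear in the condition number, which can be of order $1/\mu^2$. Wu, Yang and Terlaky [4] adapted the partition-based preconditioner of Chai and Toh [5] to the inexact infeasible QIPM (II-QIPM) of [3]. Their system has condition number $O(1/\mu)$. Building it requires inverting a second matrix, whose condition number is also $O(1/\mu)$.

Several other remedies are known.

- The orthogonal subspaces system [6] has condition number $O(1/\mu)$. Björck's scaling of the augmented system [7] and quantum weighted least squares [8] give the same order.
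- Formulations with bounded condition number exist under nondegeneracy or with regularization [9, 10].
- Maximum weight basis preconditioners give a bound independent of $\mu$ [11], at the price of factoring a basis. Multiplying separate block-encodings of a preconditioner and a matrix can lose the gain [12, 13].
- Iterative refinement has been proposed as a way to keep the condition numbers of QIPMs bounded [14, 15].

To our knowledge, it has not been determined what the best attainable conditioning is, or which problems force the factor $1/\mu$.

In this work, we settle both points. We define a quantity $\Psi$ from the constraint matrix and the iterate, and prove four results.

1. A diagonal scaling with one threshold has condition number at most $6\Psi$. Every reformulation, of any dimension, has effective condition number at least $\Psi$ (Theorem 1).
2. One QLSA call on the scaled system is optimal among all quantum algorithms, including nested preconditioners. This holds locally around each instance and includes the dependence on accuracy (Theorem 2).
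3. In the neighborhood used in [3, 4], the factor $1/\mu$ is unavoidable exactly when both the primal and the dual optimal solutions are non-unique. Otherwise it disappears (Theorem 3).
4. The factor can be removed for every problem by letting infeasibility decrease more slowly than the gap (Theorem 4).

The two terms in $\Psi$ are familiar from the perturbation theory of weighted least squares [16]. Our lower bounds concern methods that remain correct when the constraint matrix is slightly perturbed. They do not cover methods that exploit exact linear dependencies among its columns, such as the layered systems of [17], or methods that form a preconditioned matrix classically.

## 2 Preliminaries

This section fixes the notation, recalls the Newton system, and lists the quantum subroutines we use.

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\kappa(M)$ for the condition number, $M^+$ for the pseudoinverse, and $e$ for the all-one vector. Products, quotients and functions of vectors are componentwise. The notation $\tilde O$ hides polylogarithmic factors.

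Throughout, $A\in\mathbb R^{m\times n}$ has rank $m<n$. A *basis* is a set $J$ of $m$ indices with $A_J$ nonsingular, and $\bar J$ is its complement. Let
$$\chi=\|A\|\max_{J}\|A_J^{-1}\|.$$
The columns of $V_J=\begin{bmatrix}-A_J^{-1}A_{\bar J}\\ I\end{bmatrix}$ span $\ker A$, and $\|V_J\|=\|A_J^{-1}A\|\le\chi$. Dikin's theorem (see [18]) states that, for every positive diagonal $W$,
$$\|W^2A^T(AW^2A^T)^{-1}\|\le \chi/\|A\|. \tag{1}$$

### 2.2 Inexact Infeasible IPMs for LO Problems

We consider the pair
$$\min\{c^Tx: Ax=b,\ x\ge0\},\qquad \max\{b^Ty: A^Ty+s=c,\ s\ge 0\},$$
and assume that both problems are feasible. For an iterate $(x,y,s)$, put $\mu=x^Ts/n$, $r_p=b-Ax$, $r_d=c-A^Ty-s$ and $\rho=\|(r_p,r_d)\|$. The iterate is *$\epsilon$-approximate* if $x,s\ge0$ and $\mu,\rho\le\epsilon$. The neighborhood of [3, 4] is
$$\mathcal N(\gamma_1,\gamma_2)=\{(x,y,s): x,s>0,\ xs\ge\gamma_1\mu e,\ \rho\le\gamma_2\mu\}.$$

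Let $w=\sqrt{x/s}$ and $W=\operatorname{diag}(w)$. The Newton equations
$$A\Delta x=r_p,\qquad A^T\Delta y+\Delta s=r_d,\qquad s\Delta x+x\Delta s=r_c$$
reduce to the augmented system
$$K\begin{bmatrix}\Delta x\\ \Delta y\end{bmatrix}=\begin{bmatrix}r_d-r_c/x\\ r_p\end{bmatrix},\qquad K=\begin{bmatrix}-W^{-2}&A^T\\A&0\end{bmatrix}. \tag{AS}$$
Let $Z=(AW)^+$, and let $P$ be the orthogonal projector onto $\ker(AW)$. Direct multiplication gives
$$K^{-1}=\begin{bmatrix}-WPW&WZ\\ Z^TW&Z^TZ\end{bmatrix},\qquad Z^TZ=(AW^2A^T)^{-1}. \tag{2}$$

Let $(B,N)$ be the optimal partition. There is an optimal solution with $x^*_B>0$ and $s^*_N>0$. The primal optimal solution is unique if and only if the columns of $A_B$ are independent. The dual optimal solution is unique if and only if they span $\mathbb R^m$ [1]. We call the problem *doubly degenerate* if neither solution is unique.

### 2.3 Quantum Subroutines

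A unitary is an $(\alpha,\zeta)$-*block-encoding* of $M$ if $\alpha$ times its top-left block is within $\zeta$ of $M$. A *query* is one use of an $(\alpha,0)$-block-encoding of $A$, of its inverse, or of a controlled version. With quantum RAM one can take $\alpha=\|A\|_F$. Encoding classical vectors and diagonal matrices costs no queries. We use two published facts.

- **(Q1)** [19] Suppose $M$ has an $(\alpha_M,0)$-block-encoding and its nonzero singular values are at least $1/\varsigma$. Then $O(\alpha_M\varsigma\log(1/\zeta))$ uses give a $(2\varsigma,\zeta\varsigma)$-block-encoding of $M^+$, or a $(1,\zeta)$-block-encoding of the projector onto $\ker M$.
- **(Q2)** [20] A vector in $\mathbb R^d$ that is block-encoded with normalization 1 can be estimated to any fixed Euclidean accuracy, with high probability, from $\tilde O(d)$ uses.

The next lemma combines iterative refinement [21] with the kernel method of [22]. Its proof is in the Appendix.

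**Lemma 2.1.** *Let $M$ be nonsingular of order $O(n)$, with an $(\alpha_M,0)$-block-encoding and a known bound $\varsigma\ge\|M^{-1}\|$. For a classical vector $r$, we can compute $M^{-1}r$ to error $\zeta\varsigma\|r\|$ with high probability. The cost is $\tilde O(n\alpha_M\varsigma\log(1/\zeta))$ uses of the block-encoding and $O(\log(1/\zeta))$ classical products with $M$.*

## 3 Optimally Preconditioned Newton Systems

We first define the scaling. We then show that it is optimal, both as a linear system and as a quantum algorithm. Finally, we evaluate the optimum near the solution set.

### 3.1 A Threshold Scaling

**Definition 1.** Let
$$\Psi=\Psi(A,W)=\|A\|\max\big\{\|WZ\|,\ \|WP\|\,\|Z\|\big\}.$$
A pair $(\beta,\tau)$ is *admissible* if $\|Z\|\le\beta$, $\|WP\|\le\tau$ and $\|WZ\|\le\beta\tau$. The *optimal pair* is $\beta=\|Z\|$, $\tau=\Psi/(\beta\|A\|)$.

The optimal pair is admissible, and every admissible pair satisfies $\beta\tau\|A\|\ge\Psi$. Multiplying $W$ by a positive scalar does not change $\Psi$. Since $AWZ=I$,
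$$1\le\Psi\le\|A\|\|W\|\|Z\|\le\kappa(A)\kappa(W). \tag{3}$$

We partition the variables at the threshold $\tau$ and cap the larger weights. Put $T=\operatorname{diag}(\min\{w_i,\tau\})$ and
$$\hat K=\begin{bmatrix}T&\\&\beta I\end{bmatrix}K\begin{bmatrix}T&\\&\beta I\end{bmatrix}=\begin{bmatrix}-T^2W^{-2}&\beta TA^T\\ \beta AT&0\end{bmatrix}. \tag{4}$$
For $\tau\ge\|W\|$, this is Björck's scaling [7].

**Lemma 3.1.** *If $(\beta,\tau)$ is admissible, then $\|\hat K^{-1}\|\le3$ and $\|\hat K\|\le1+\beta\tau\|A\|$.*

*Proof.* The second bound is immediate from (4). Let $F=T^{-1}W$, so that $I\preceq F^2\preceq I+W^2/\tau^2$. Admissibility gives $\|FP\|^2\le2$ and $\|FZ\|^2\le2\beta^2$. By (2),
$$\hat K^{-1}=\begin{bmatrix}-FPF&FZ/\beta\\ Z^TF/\beta&Z^TZ/\beta^2\end{bmatrix}. \tag{5}$$
The norms of the blocks are bounded by the entries of $\begin{bmatrix}2&\sqrt2\\ \sqrt2&1\end{bmatrix}$, whose norm is 3. ∎

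### 3.2 Condition Number Analysis

Multiplying (AS) by $K^{-1}$ gives condition number one. A meaningful lower bound must therefore charge for the sensitivity of the preconditioned matrix to the data.

**Definition 2.** A *reformulation* at $(A,W)$ consists of matrices $M,M_1,M_2$ whose entries are polynomials in the entries of a variable matrix $A'$. We require that $M(A)$ be nonsingular and that
$$M_1M^{-1}M_2=(A'W^2A'^T)^{-1}\quad\text{for all $A'$ near $A$}.$$
The order of $M$ is arbitrary, and all coefficients may depend on $A$ and $W$. Let $\ell$ be the least number such that $\|M(A+E)-M(A)\|\le\ell\|E\|$ for all complex $E$ with $\|E\|\le\|A\|$. The *effective condition number* is
$$\kappa_{\rm eff}=\|M(A)^{-1}\|\max\{\|M(A)\|,\ \ell\|A\|\}.$$

The identity says only that the system recovers the map $r_p\mapsto\Delta y$. The full Newton system, (AS), the normal equations and the reduced augmented system of [4, 5] are reformulations. They remain so after multiplication on either side by fixed nonsingular matrices.

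Both of our lower bounds come from a complex pole of this map.

**Lemma 3.2.** *Let $\eta\in\mathbb R^m$ and $\xi\in\mathbb R^n$ be unit vectors, and let $A_\theta=A+\theta\eta\xi^T$. Put*
$$\lambda_1=\xi^TWZ\eta,\qquad\lambda_2=\|PW\xi\|\,\|Z\eta\|,\qquad\lambda=\lambda_1+\mathrm i\lambda_2.$$
*Then, as rational functions of $\theta$,*
$$\eta^T(A_\theta W^2A_\theta^T)^{-1}\eta=\frac{\|Z\eta\|^2}{(1+\theta\lambda)(1+\theta\bar\lambda)}. \tag{6}$$

*Proof.* It suffices to consider small real $\theta$. Let $q=Z\eta/\|Z\eta\|$, and let $q'\in\ker(AW)$ be a unit vector with $PW\xi=\|PW\xi\|q'$.

The vectors $WA_\theta^T\eta'$ with $\eta'\perp\eta$ do not depend on $\theta$. They span the orthogonal complement of $\ker(AW)\oplus\mathbb Rq$. The component of $WA_\theta^T\eta$ orthogonal to them is
$$f_\theta=\frac{(1+\theta\lambda_1)q+\theta\lambda_2q'}{\|Z\eta\|}. \tag{7}$$
By the Schur complement formula, the left side of (6) equals $1/\|f_\theta\|^2$. ∎

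**Theorem 1.** *Every reformulation satisfies $\kappa_{\rm eff}\ge\Psi$. With the optimal pair, the scaling (4) satisfies $\kappa(\hat K)\le\kappa_{\rm eff}\le6\Psi$.*

*Proof.* For (4) we have $\ell\le\beta\tau$, so the upper bound follows from Lemma 3.1 and $\Psi\ge1$.

For the lower bound, choose $\eta$ and $\xi$ to maximize either $|\lambda_1|$ or $\lambda_2$, so that $|\lambda|\ge\Psi/\|A\|$. Then (6) has a pole at $\theta^*=-1/\lambda$, and $|\theta^*|\le\|A\|/\Psi\le\|A\|$. Since $M_1$ and $M_2$ are polynomial, $M(A_{\theta^*})$ is singular. Hence
$$1\le\|M(A)^{-1}\|\,\|M(A_{\theta^*})-M(A)\|\le\|M(A)^{-1}\|\,\ell\|A\|/\Psi.\qquad∎$$

For diagonal preconditioners, the argument also bounds the ordinary condition number.

**Corollary 3.1.** *For all nonsingular diagonal matrices $\Lambda_1$ and $\Lambda_2$,*
$$\kappa(\Lambda_1K\Lambda_2)\ge\frac{\min_{i,j}|A_{ij}|}{\sqrt{mn}\,\|A\|}\,\Psi .$$

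*Proof.* We may assume that $A$ has no zero entry. Some coordinate vectors $\eta=e_i$ and $\xi=e_j$ give $|\lambda|\ge\Psi/(\sqrt{mn}\|A\|)$. Replacing $A$ by $A_{\theta^*}$ makes $\Lambda_1K\Lambda_2$ singular. It changes two entries, in different rows and columns, each by the relative amount $|\theta^*/A_{ij}|$. Thus $\kappa(\Lambda_1K\Lambda_2)\ge|A_{ij}||\lambda|$. ∎

### 3.3 Solving the Scaled System with QLSAs and QTAs

Fix $A$, $W$ and the optimal pair. For a matrix $A'$ near $A$, define the scaled Newton operator
$$H(A')=\begin{bmatrix}-P&Z/\beta\\ Z^T/\beta&Z^TZ/\beta^2\end{bmatrix},$$
where $P$ and $Z$ are computed from $A'$. This is $K^{-1}$ with $\Delta x$ measured in the local norm of the IPM and $\Delta y$ measured in units of $\beta$.

In the *local problem*, the algorithm knows $A$ and $W$ exactly. It has query access, with normalization $\alpha\ge2\|A\|$, to an unknown matrix $A'$ satisfying
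$$\|A'-A\|\le r:=\|A\|/(6\Psi).$$
It must implement a $(12,\zeta)$-block-encoding of $H(A')$.

**Theorem 2.** *The local problem can be solved with*
$$O\Big(\frac{\alpha}{\|A\|}\,\Psi\log\frac1\zeta\Big)$$
*queries, using no information about $A$ other than $\beta$ and $\tau$. If $\Psi\ge60$ and $\zeta$ is below an absolute constant, every algorithm needs this many queries, up to an absolute constant factor.*

*Proof.* **Upper bound.** We have $\|\hat K(A')-\hat K(A)\|\le\beta\tau r=1/6$, so Lemma 3.1 gives $\|\hat K(A')^{-1}\|\le6$. Two queries block-encode $\hat K(A')$ with normalization $O(\alpha\beta\tau)=O(\alpha\Psi/\|A\|)$. Invert it by (Q1), and multiply on both sides by the contraction $\operatorname{diag}(F^{-1},I)$. By (5), the result is $H(A')$.

**Lower bound.** We use an analytic form of the polynomial method [23]. Below, $C$ denotes absolute constants.

Take top right singular vectors of $Z$ and $WZ$ with nonnegative inner product, and let $\eta$ be their normalized sum. Then $\|Z\eta\|\ge\|Z\|/\sqrt2$ and $\|WZ\eta\|\ge\|WZ\|/\sqrt2$. Choosing $\xi$ to maximize the larger of $|\lambda_1|$ and $\lambda_2$ gives
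$$\frac1{6\sqrt2}\le r|\lambda|\le\frac{\sqrt2}{6}.$$

With $G=A_\theta/\alpha$, supply the oracle
$$U_\theta=\begin{bmatrix}G&(I-GG^T)^{1/2}\\ (I-G^TG)^{1/2}&-G^T\end{bmatrix}.$$
For real $|\theta|\le\alpha/4$ it is orthogonal. For complex $|\theta|\le\alpha/4$ we have $\|G\|\le3/4$. The binomial series then shows that $U_\theta$ is analytic and that
$$\|U_\theta-U_0\|\le C|\theta|/\alpha. \tag{8}$$

Consider a circuit with $Q$ queries. Let $a(\theta)$ be the diagonal entry of its top-left block in the direction $(0,\eta)$, where $U_\theta^T$ serves as the inverse query. The function $a$ is analytic for $|\theta|\le\alpha/4$, and (8) gives $|a(\theta)|\le\exp(CQ|\theta|/\alpha)$. Put
$$\varphi(\theta)=12\,a(\theta)(1+\theta\lambda)(1+\theta\bar\lambda)-\|Z\eta\|^2/\beta^2 .$$
Correctness of the circuit and (6) give $|\varphi|\le2\zeta$ on $[-r,r]$. On the other hand, $|\varphi(\theta^*)|\ge1/2$ at $\theta^*=-1/\lambda$, and $|\theta^*|<8.5r$.

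Substitute $\theta=r(z+1/z)/2$. The circle $|z|=1$ maps onto $[-r,r]$. The circle $|z|=18$ maps onto an ellipse enclosing $\theta^*$. The circle $|z|=18^2$ maps into the disc $|\theta|\le163r$, which lies in $|\theta|\le\alpha/4$ because $\Psi\ge60$. The maximum principle and Hadamard's three-circles theorem now give
$$\tfrac14\le|\varphi(\theta^*)|^2\le2\zeta\cdot C\exp(CQr/\alpha).$$
Hence $Q=\Omega\big((\alpha/r)\log(1/\zeta)\big)$. ∎

When the second term of $\Psi$ is the larger one, even a single feasible Newton direction is hard to prepare. Choose $\eta$ and $\xi$ with $\lambda_2=\Psi/\|A\|$, and take the right-hand side $(W^{-1}q',0)$ in (AS). Then $W^{-1}\Delta x=-Pq'$. By (7), the direction of this vector turns by at least $\arctan(1/7)$ between $\theta=0$ and $\theta=r$. By (8), preparing it as a normalized state, to a small constant error, takes $\Omega(\alpha\Psi/\|A\|)$ queries.

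For a classical solution, apply Lemma 2.1 to $\hat K$. This takes $\tilde O(n\alpha\Psi\log(1/\zeta)/\|A\|)$ queries. The optimal pair need not be known. Its threshold lies between $\min_iw_i$ and $\max_iw_i$, and enlarging $\beta$ or $\tau$ preserves admissibility. We can therefore double a guess for $\beta\tau$, try all powers of two for $\tau$, and check the residual of (AS) classically. The overhead is logarithmic.

### 3.4 The Effect of Degeneracy

Up to factors that depend only on $A$, the quantity $\Psi$ has a combinatorial description.

**Lemma 3.3.**

*(a) Let $J$ be a basis with $w_i\ge w_-$ on $J$ and $w_j\le w_+$ on $\bar J$. Then $\beta=\chi/(\|A\|w_-)$ and $\tau=\chi\max\{w_-,w_+\}$ form an admissible pair. In particular, $\Psi\le\chi^2\max\{1,w_+/w_-\}$.*

*(b) If the columns of $A_I$ are dependent and those of $A_{I'}$ do not span $\mathbb R^m$, then $\Psi\ge\min_{i\in I}w_i/\max_{j\notin I'}w_j$.*

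*Proof.* (a) First, $\|Z\|\le\|(A_JW_J)^{-1}\|\le\beta$. If $f\in\ker(AW)$, then $Wf=V_JW_{\bar J}f_{\bar J}$, so $\|WP\|\le\chi w_+$. Finally, (1) gives $\|WZ\|\le\chi/\|A\|\le\beta\tau$.

(b) Take a nonzero $f\in\ker A$ supported on $I$. Then $W^{-1}f\in\ker(AW)$, so $\|WP\|\ge\|f\|/\|W^{-1}f\|\ge\min_Iw_i$. Next, take a unit vector $\eta$ orthogonal to the columns of $A_{I'}$. Then $1/\|Z\|\le\|WA^T\eta\|\le\|A\|\max_{j\notin I'}w_j$. ∎

In particular, let $J$ be a greedy maximum weight basis, with $w_-=\min_Jw_i$ and $w_+=\max_{\bar J}w_j$. Part (b) applies to $I=\{i:w_i\ge w_+\}$ and $I'=\{i:w_i>w_-\}$. So $\Psi$ is within a factor $\chi^2$ of $\max\{1,w_+/w_-\}$.

**Theorem 3.** *Consider iterates with $x,s>0$, $xs\ge\gamma_1\mu e$, $\|(x,s)\|_\infty\le\omega$ and $\mu,\rho\le1$. The following hold, with constants depending only on $A,b,c,\gamma_1,\gamma_2,\omega$.*

*(a) If the problem is doubly degenerate, then $\Psi=\Omega\big(\mu/(\mu+\rho)^2\big)$.*

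*(b) In $\mathcal N(\gamma_1,\gamma_2)$, we have $\Psi=\Theta(1/\mu)$ if the problem is doubly degenerate, and $\Psi=\Theta(1)$ otherwise.*

*Proof.* Fix a strictly complementary solution $(x^*,y^*,s^*)$. The vector $y$ is bounded because $A$ has full row rank. Therefore
$$(x-x^*)^T(s-s^*)=r_p^T(y-y^*)-r_d^T(x-x^*)=O(\rho).$$
It follows that $x^Ts^*+s^Tx^*=O(\mu+\rho)$, so $s_B$ and $x_N$ are $O(\mu+\rho)$. Since $w=\sqrt{xs}/s=x/\sqrt{xs}$,
$$w_i=\Omega\Big(\frac{\sqrt\mu}{\mu+\rho}\Big)\ \ (i\in B),\qquad w_j=O\Big(\frac{\mu+\rho}{\sqrt\mu}\Big)\ \ (j\in N). \tag{9}$$
Lemma 3.3(b) with $I=I'=B$ proves (a).

Every weight lies in $[\sqrt{\gamma_1\mu}/\omega,\ \omega/\sqrt{\gamma_1\mu}]$, so (3) gives
$$\Psi\le\kappa(A)\omega^2/(\gamma_1\mu). \tag{10}$$
Together with (a), this proves the first claim of (b).

If $\rho\le\gamma_2\mu$, these bounds and (9) show that the weights are $\Theta(\mu^{-1/2})$ on $B$ and $\Theta(\mu^{1/2})$ on $N$. If the columns of $A_B$ are independent, take a basis $J\supseteq B$. Lemma 3.3(a) applies with $w_\pm=\Theta(\mu^{1/2})$. If they span $\mathbb R^m$, take a basis $J\subseteq B$, and it applies with $w_\pm=\Theta(\mu^{-1/2})$. In both cases $\Psi=O(1)$. ∎

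The partition rule of [4] places its threshold between the two clusters of weights. The proof shows where the threshold of (4) belongs: at the scale of the lower cluster when the primal solution is unique, and at the scale of the upper one when the dual solution is unique.

**Consequences for II-QIPMs.** The method of [3] takes $\tilde O(n^2)$ iterations, and its required accuracy enters Lemma 2.1 only logarithmically. Treating $\gamma_1$ and $\gamma_2$ as constants, (10) bounds its cost with the scaling (4) by
$$\tilde O\big(n^3\kappa(A)\,\omega^2\alpha/(\|A\|\epsilon)\big)$$
queries. The bound in [4] is proportional to $n^{3.5}\omega^{13}/\epsilon^6$. Unless the problem is doubly degenerate, our dependence on $1/\epsilon$ is polylogarithmic.

On doubly degenerate problems, the factor $1/\mu$ per solve is necessary. The perturbations in Theorem 2 then have norm $O(\mu)$, and they change the residuals by $O(\mu)$. The same iterate thus lies in such a neighborhood for each perturbed problem, so a general-purpose Newton solver must handle them all.

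**Consequences for iterative refinement.** The refining problems of [14, 15] have, after a shift, variables that are scalar multiples of the original ones. Such rescaling leaves $\Psi$ unchanged. Consider the doubly degenerate problem
$$A=\begin{bmatrix}1&1&3&-1\\1&1&-1&3\end{bmatrix},\qquad b=(4,4)^T,\qquad c=(0,0,1,1)^T.$$
By Corollary 3.1, every diagonal scaling of (AS) near its central path has condition number $\Omega(1/\mu)$, where $\mu$ is the gap of the *original* problem. A bound in terms of the initial system alone therefore cannot hold uniformly over the refinement rounds.

## 4 A Well-conditioned Inexact Infeasible QIPM

By Theorem 3(a), bounded conditioning on a doubly degenerate problem requires $\rho=\Omega(\sqrt\mu)$. In this section, we show that randomly chosen residuals of this size suffice, and we build an algorithm on them.

The ingredients have precedents. Relaxing the bounds is used in [24], and the isolation argument follows [25, 26]. Separate primal and dual scales appear in [27]. The inner loop combines the homotopy of [28] with the log-domain Newton step of [29].

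### 4.1 Perturbed Problems

Draw $g$ and $h$ independently and uniformly from $[0,1]^n$. For $t,u>0$, let $\mathrm{LO}(t,u)$ be the problem with data
$$A,\qquad b_t=b+tAg,\qquad c_u=c+uh.$$
Adding $tg$ and $uh$ to feasible vectors $x$ and $s$ shows that it is primal and dual feasible.

Fix $t$ and $u$. Almost surely, no vector $A_J^{-1}b_t$ or $V_J^Tc_u$ has a zero entry. Then the primal optimal solution is unique for the cost $c_u$ and every feasible right-hand side. Likewise, the dual optimal solution is unique for $b_t$ and every dual feasible cost. Write $x(t,u)$ and $s(t,u)$ for the optimal solution of $\mathrm{LO}(t,u)$, and $J$ for its unique optimal basis.

**Lemma 4.1.**

*(a) With probability at least $1-2n\delta$, we have $x(t,u)_i\ge\delta t$ for all $i\in J$ and $s(t,u)_j\ge\delta u$ for all $j\in\bar J$.*

*(b) Almost surely, $\|x(2t,u)-x(t,u)\|\le\chi\sqrt n\,t$ and $\|s(t,2u)-s(t,u)\|\le\chi\sqrt n\,u$.*

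*Proof.* (a) Fix $h$ and all entries of $g$ except $g_i$. Suppose that the optimal $x$ has $x_i>0$, and increase $g_i$ by $\sigma>0$. The vector $x+t\sigma e_i$ is feasible for the new data and complementary to the same dual solution. It is therefore the new optimum. Hence the values of $g_i$ for which $0<x_i<\delta t$ form a set of diameter at most $\delta$. The same argument applies to $s_j$ and $h_j$. A union bound finishes the proof.

(b) The interval $[t,2t]$ is covered by finitely many closed intervals, on each of which one basis $J'$ is optimal. By uniqueness, $x(\cdot,u)$ is continuous and piecewise linear. Its slopes are the vectors $A_{J'}^{-1}Ag$, of norm at most $\chi\sqrt n$. The dual slopes are $V_{J'}^Th$, and they obey the same bound. ∎

**Corollary 4.1.** *Fix $t>0$. With probability at least $0.9$, every strictly feasible point of $\mathrm{LO}(t,t)$ with $xs\ge\gamma_1\mu e$ satisfies*
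$$\Psi\le\chi^2\max\{1,\ 400\,n^4\mu/(\gamma_1t^2)\}.$$

*Proof.* Take $\delta=1/(20n)$. Orthogonality gives $x^Ts(t,t)+s^Tx(t,t)=n\mu$. So the entries of $s_J$ and $x_{\bar J}$ are at most $n\mu/(\delta t)$. Apply Lemma 3.3(a) with $w_+=1/w_-=n\sqrt\mu/(\sqrt{\gamma_1}\,\delta t)$. ∎

For the original problem, these points have $\rho=O(t)$. Thus the exponents in Theorem 3(a) are sharp for $t\ge\mu$. Taking $t=\sqrt\mu$ gives a bound independent of $\mu$, $b$ and $c$.

### 4.2 The Algorithm

Halving $t$ can move the dual solution far, and halving $u$ can move the primal solution far. We therefore work on a two-dimensional grid. Each problem takes its primal estimate from one neighbor and its dual estimate from another.

From now on, $\chi$ may be any known upper bound on the quantity in Section 2.1. For $\epsilon\le1/2$, set
$$t_0=\max\Big\{1,\frac{\|b\|}{\|A\|},\|c\|\Big\},\qquad L=\Big\lceil\log_2\frac{t_0\sqrt n(1+\|A\|)}{\epsilon}\Big\rceil,$$
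$$\delta=\frac1{20n(L+1)^2},\qquad R=3\chi\sqrt n .$$

Let $(x^*,s^*)$ solve $\mathrm{LO}(t,u)$, and suppose that we have estimates with
$$\|\hat x-x^*\|_\infty\le Rt,\qquad\|\hat s-s^*\|_\infty\le Ru. \tag{11}$$
Put $\mu_0=4R^2tu$ and define
$$(x_i^0,s_i^0)=\begin{cases}\big(\hat x_i+Rt,\ \mu_0/(\hat x_i+Rt)\big)&\text{if }\hat x_i>Rt,\\ \big(\mu_0/(\hat s_i+Ru),\ \hat s_i+Ru\big)&\text{if }\hat s_i>Ru,\\ (2Rt,\ 2Ru)&\text{otherwise.}\end{cases} \tag{12}$$
By (11) and complementarity, the first two cases are exclusive. Moreover, $x^0\ge x^*$, $s^0\ge s^*$ and $x^0s^0=\mu_0e$.

For $\nu\in(0,1]$, consider the data
$$b^\nu=(1-\nu)b_t+\nu Ax^0,\qquad c^\nu=(1-\nu)c_u+\nu s^0.$$
The vectors $x^\nu=(1-\nu)x^*+\nu x^0$ and $s^\nu=(1-\nu)s^*+\nu s^0$ are strictly feasible for these data. Let $(x,s)$ be the central point of this problem at $\mu=\nu\mu_0$, and put $v(\nu)=\frac12\log(x/s)$.

**Algorithm 1 (Well-conditioned II-QIPM).** Draw $g$ and $h$. For $k=0,\dots,L$, and within this loop for $l=0,\dots,L$, do the following.

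1. Set $t=2^{-k}t_0$ and $u=2^{-l}t_0$. Let $\hat x$ be the primal vector stored at $(k-1,l)$, and let $\hat s$ be the dual slack stored at $(k,l-1)$. Use zero when an index is $-1$.
2. Form $(x^0,s^0)$ by (12). Set $\nu=1$ and $v=\frac12\log(x^0/s^0)$.
3. While $\nu\mu_0>\delta^2tu/(16n^2)$:
   - Set $\nu\leftarrow\nu\exp(-1/(24n))$ and $\mu=\nu\mu_0$.
   - Form (AS) for the data $(b^\nu,c^\nu)$, with $r_c=0$, at $(\bar x,\bar y,\bar s)=(\sqrt\mu\exp(v),\,0,\,\sqrt\mu\exp(-v))$.
   - Using the scaling (4), compute $d=\Delta x/\bar x$ to Euclidean error $1/16$, and add the result to $v$.
4. Set $J=\{i:\exp(v_i)>\sqrt{t/u}\}$. Store the basic primal solution and dual slack of $\mathrm{LO}(t,u)$ for $J$, computed to errors $t$ and $u$, respectively.

Return the last set $J$.

**Lemma 4.2.** *Assume (11). Then $\|dv(\nu)/d\log\nu\|\le3n$. The central point satisfies $x^*/(2n)\le x\le2nx^0$ and $s^*/(2n)\le s\le2ns^0$.*

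*Proof.* If $s_i^*=0$, then $x_i^\nu s_i^\nu\le x_i^0\cdot\nu s_i^0=\mu$. The same bound holds if $x_i^*=0$. Since $(x-x^\nu)^T(s-s^\nu)=0$ and $xs=\mu e$,
$$e^T(x^\nu/x+s^\nu/s)=\big(x^Ts+(x^\nu)^Ts^\nu\big)/\mu\le2n. \tag{13}$$
Now $x^\nu\ge x^*$ gives $x\ge x^*/(2n)$, and $s^\nu\ge\nu s^0$ gives $x=\mu/s\le2nx^0$. The bounds on $s$ are symmetric.

Let a dot denote the derivative in $\log\nu$. Put $p=\nu(x^0-x^*)/x$ and $q=\nu(s^0-s^*)/s$. These vectors are nonnegative, and (13) gives $\|p\|_1+\|q\|_1\le2n$.

We have $\dot x-xp\in\ker A$ and $\dot s-sq\in\operatorname{range}A^T$. So $\dot x/x-p$ and $\dot s/s-q$ are orthogonal. Their sum is $e-p-q$, and their difference is $2\dot v-p+q$. These two vectors have equal norms, which gives $2\|\dot v\|\le\sqrt n+4n$. ∎

**Lemma 4.3.** *Let $f=v(\nu)-v$, and suppose $\|f\|\le1$. The exact direction $d$ in Step 3 satisfies $\|f-d\|\le\|f\|^2$.*

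*Proof.* Since $r_c=0$, we have $\Delta s/\bar s=-d$. Both the full Newton step and the central point satisfy the linear constraints. Hence $e+d-\exp(f)$ and $e-d-\exp(-f)$ are orthogonal. Comparing their sum and difference gives $\|d-\sinh f\|=\|\cosh f-e\|$. Therefore
$$\|f-d\|\le\|\sinh f-f\|+\|\cosh f-e\|\le\exp(\|f\|)-1-\|f\|\le\|f\|^2.\qquad∎$$

### 4.3 Worst-case Complexity

**Theorem 4.** *With probability at least $0.9$ over $g$ and $h$, the following hold.*

*(a) Algorithm 1 returns a basis whose basic solution for the last perturbed problem is an $\epsilon$-approximate solution of the original problem.*

*(b) It solves $O(nL^2\log(n\chi L))$ systems (AS), all with the original matrix $A$. Under an explicit scaling (4), each has condition number $O(n^5\chi^4L^4)$. It also solves $O(L^2)$ basis systems, each of condition number at most $\chi$.*

*(c) With QLSAs and QTAs, all these solves succeed with high probability using $\tilde O(n^7\chi^4L^7\alpha/\|A\|)$ queries in total.*

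*Proof.* By Lemma 4.1(a) and the choice of $\delta$, with probability at least $0.9$ the margins $\delta t$ and $\delta u$ hold at all $(L+1)^2$ grid points. Assume this event. We show by induction that Step 4 finds the optimal basis.

*The estimates are valid.* If $k=0$, then
$$\|x^*\|\le\chi\big(\|b\|/\|A\|+\sqrt n\,t_0\big)\le Rt,$$
so $\hat x=0$ satisfies (11). If $k>0$, the induction hypothesis and Lemma 4.1(b) give $\|\hat x-x^*\|\le2t+\chi\sqrt n\,t\le Rt$. The dual estimate is handled in the same way, using $\|V_J\|\le\chi$.

*The inner loop tracks the path.* Initially $v=v(1)$. Suppose that $\|v-v(\nu)\|\le1/8$ at the start of an iteration. By Lemma 4.2, the distance is at most $1/4$ after $\nu$ is reduced. By Lemma 4.3, the inexact step restores the bound $1/16+1/16=1/8$. The loop ends after $O(n\log(nR/\delta))$ iterations.

*The basis is identified.* Let $J$ be the optimal basis. By Lemma 4.2, the weights $\exp(v(\nu))=x/\sqrt\mu=\sqrt\mu/s$ satisfy
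$$\exp(v(\nu)_i)\ge\frac{\delta t}{2n\sqrt\mu}\ \ (i\in J),\qquad \exp(v(\nu)_j)\le\frac{2n\sqrt\mu}{\delta u}\ \ (j\in\bar J). \tag{14}$$
When the loop ends, these bounds are at least $2\sqrt{t/u}$ and at most $\frac12\sqrt{t/u}$, respectively. Since $\exp(1/4)<2$, Step 4 finds $J$.

At the last grid point, the basic solution has zero gap, and its residual for the original data is at most $t\sqrt n(1+\|A\|)\le\epsilon$. This proves (a).

*The systems are well conditioned.* By (14) and $\mu\le\mu_0$, Lemma 3.3(a) applies to every Newton system at this grid point with
$$w_-=\frac{\delta t}{4n\sqrt{\mu_0}},\qquad w_+=\frac{4n\sqrt{\mu_0}}{\delta u}.$$
The resulting admissible pair does not depend on the unknown basis. It satisfies
$$\beta\tau\|A\|=\chi^2\,\frac{w_+}{w_-}=\frac{64\,n^2R^2\chi^2}{\delta^2}=O(n^5\chi^4L^4).$$
Lemma 3.1 proves (b).

*The query count.* Since $T\preceq W$, an error of $\sqrt\mu/16$ in the solution of the scaled system gives an error of at most $1/16$ in $d$. By Lemma 4.2 and (12), the vectors $\bar x$, $\bar s$, $c^\nu$ and $b^\nu/\|A\|$ have norms at most $(n\chi)^{O(1)}t_0$. The scaled right-hand side therefore has norm at most $(n\chi L)^{O(1)}2^L\sqrt\mu$.

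Lemma 2.1 thus applies with $\log(1/\zeta)=O(L+\log(n\chi))$. Each Newton system costs $\tilde O(n^6\chi^4L^5\alpha/\|A\|)$ queries, and the basis systems cost less. Multiplying by the number of systems proves (c). ∎

The powers of $n$ are large, and we claim no speed-up over classical IPMs. It is already known that LO problems can be solved by low-accuracy or first-order subroutines at a cost polynomial in $n$ and a condition measure of $A$ [30, 31]. Theorem 4 adds that ordinary Newton systems can be kept well conditioned on every feasible problem. The method uses only diagonal scaling, and it neither regularizes nor eliminates variables.

## 5 Conclusion

We determined the best effective conditioning of an IPM Newton system at every iterate, together with the local quantum query complexity of inverting it. A diagonal scaling with one threshold attains both.

The order $1/\mu$ obtained in [4] is optimal on doubly degenerate problems, as long as infeasibility is kept proportional to the gap. On all other problems it can be replaced by a constant. Allowing random residuals of order $\sqrt\mu$ removes the factor in every case. We leave open how far the powers of $n$ and $\chi$ in Theorem 4 can be reduced.

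## Appendix

*Proof of Lemma 2.1.* Maintain an approximate solution and a bound $R_0$ on the norm of its error $f$. Start from the zero vector, with $R_0=\varsigma\|r\|$.

Compute the residual $Mf$ classically, and put $G=[\,M,\ -Mf/R_0\,]$. This matrix has a block-encoding with normalization $O(\alpha_M)$. Its nonzero singular values are at least $1/\varsigma$, because $GG^T\succeq MM^T$. Its kernel is spanned by $(f/R_0,1)$. The projection of the last coordinate vector onto this kernel is therefore
$$\frac{(f/R_0,\ 1)}{1+\|f/R_0\|^2},$$
and the last entry of this vector is at least $1/2$.

By (Q1) and (Q2), we can estimate the vector to error $1/20$ with $\tilde O(n\alpha_M\varsigma)$ uses of the block-encoding. Dividing by the estimated last entry gives $f/R_0$ to error at most $(1/20+1/20)/0.45<1/2$. Correct the solution, halve $R_0$, and repeat $\lceil\log_2(1/\zeta)\rceil$ times. ∎
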